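\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bU}{\bar U}
\newcommand{\bV}{\bar V}
\newcommand{\mR}{\mathbb R}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\mS}{\mathbb S}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Causal Inference (C-inf) --- a \emph{short} proof of the asymmetric phase transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

Capponi and Stojnic \cite{CSasym} located the phase transition (PT) of nuclear norm minimization for a low-rank matrix with one missing block and independent Haar distributed singular vectors. We give a short proof of their theorem that uses neither free probability nor any limiting spectral law. Recovery is decided by the positivity of one principal submatrix of a \emph{reflection}. Below the PT curve, positivity follows from Gordon's escape theorem and the triangle inequality for angles. Above the curve, it is ruled out by a trace identity and the arithmetic--geometric mean inequality. Both conclusions hold up to an exponentially small probability. The same argument explains why the recoverable rank is twice that of the symmetric case.

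\vspace*{0.2in}\noindent\textbf{Index Terms: Causal inference; Matrix completion; Nuclear norm; Phase transitions; Escape through a mesh}.

\section{Introduction}
\label{sec:intro}

In a panel study, a unit that receives a treatment no longer reveals how it would have behaved without it. Estimating these counterfactual outcomes is a basic task of \textbf{\emph{causal inference (C-inf)}}. Athey et al.\ \cite{ABDIK} treat it as a \textbf{\emph{matrix completion (MC)}} problem and use the nuclear norm method of \cite{CR,RFP}. When all treated units start at the same time, the missing entries form a block.

Capponi and Stojnic studied this model for an $n\times n$ matrix of rank about $\beta n$ with a missing square block of side about $(1-\eta)n$. For symmetric matrices with Haar distributed eigenvectors, they placed the PT at $\beta=\frac12-\sqrt{\eta-\eta^2}$ \cite{CSwc}; see \cite{CSerr} for an extension to approximately low rank. The main theorem of \cite{CSasym} (Theorem 3 there) says that independent left and right singular vectors double this value, to $\beta=1-2\sqrt{\eta-\eta^2}$.

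The derivation in \cite{CSasym} is the only one we know of. It starts from a criterion of \cite{CSwc} on the largest eigenvalue of a product of two random matrices. It obtains an equation for the limiting spectrum of this product through the $G$-, $R$- and $S$-transforms, and finds the spectral edge by studying a double root of a quartic. To pass from that edge to the largest eigenvalue, one also needs a theorem that excludes outliers, such as \cite{CM}.

Our proof avoids these steps. It has three parts.
\begin{enumerate}
\item We stack the left and right singular vectors and form a $2n\times 2n$ reflection $R$. Recovery succeeds if the submatrix $R_H$ on the hidden indices is positive definite, and fails if $R_H$ has a negative eigenvalue (Theorem \ref{thm:crit}).
\item With $\eta=\cos^2\theta$ and $\beta/2=\sin^2\phi$, the region below the PT curve is $\theta+\phi<\pi/4$. In this region the positivity of $R_H$ reduces to a triangle inequality (Lemma \ref{lem:below}).
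\item A random principal submatrix of density $\mu$ of \emph{any} reflection is unlikely to be positive semidefinite once $2\sqrt{\mu(1-\mu)}$ exceeds the normalized trace (Lemma \ref{lem:refl}). The normalized trace of $R$ tends to $1-\beta$, and this gives the converse.
\end{enumerate}
The outside tools are three general textbook facts, stated in Section \ref{sec:prel}, and Chernoff bounds.

Several ingredients have a history. Theorem \ref{thm:crit} is an additive form of the product criterion of \cite{CSwc}. We prove it directly, by the usual first-order analysis of the nuclear norm \cite{Watson,OH,YX}. Stacking the singular vectors is familiar from the semidefinite description of that norm \cite{RFP}. Gordon's theorem \cite{Gordon} was applied to sparse recovery in \cite{RV,Stojnic}, and Gaussian comparisons with several independent matrices appear in \cite{ABGVH}. The leave-one-out computation in Lemma \ref{lem:refl} is of the kind used in \cite{TCSV,Farrell} to find limiting spectra of randomly erased matrices; we use it only to get an inequality. That lemma is close in spirit to the erasure Welch bound \cite{HZG}, which compares low moments of a random subframe of an arbitrary frame with those of the Haar model. Positivity of random principal submatrices of general matrices is studied in \cite{BCJ,NV}.

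\section{Causal inference mathematical setup}
\label{sec:setup}

We mostly keep the notation of \cite{CSasym}. Let $1\le k\le n$ and $1\le l<n$. The unknown matrix has the compact singular value decomposition (SVD)
\begin{equation}\label{eq:svd}
X_{sol}=\bU\Sigma\bV^T,\qquad \bU,\bV\in\mR^{n\times k},\qquad \bU^T\bU=\bV^T\bV=I_k,
\end{equation}
where $\Sigma$ is diagonal and positive definite. The mask $M$ has $M_{ij}=0$ if both $i>l$ and $j>l$, and $M_{ij}=1$ otherwise. We write $\ell_0^*$ for the rank, $\ell_1^*$ for the nuclear norm and $\circ$ for the entrywise product. The two completion problems are
\begin{align}
\min_X\ \ell_0^*(X)&\quad\text{subject to}\quad M\circ X=M\circ X_{sol},\label{eq:l0}\\
\min_X\ \ell_1^*(X)&\quad\text{subject to}\quad M\circ X=M\circ X_{sol}.\label{eq:l1}
\end{align}
Put $\cH\triangleq\spn(e_{l+1},\dots,e_n)$. The feasible matrices are $X_{sol}+W$ with $W\in\cH\otimes\cH$, which means that all rows and columns of $W$ lie in $\cH$.

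We say that the \textbf{\emph{$\ell_0^*-\ell_1^*$-equivalence}} holds if $X_{sol}$ is the unique solution of both (\ref{eq:l0}) and (\ref{eq:l1}). The solution $\hat X$ of (\ref{eq:l1}) then has $\mathbf{RMSE}\triangleq\|\hat X-X_{sol}\|_F=0$. We say that \textbf{\emph{$\ell_1^*$ fails}} if $X_{sol}$ is not a solution of (\ref{eq:l1}). Every solution then has $\mathbf{RMSE}>0$.

For a square matrix $A$ and an index set $S$, we denote the principal submatrix by $A_S$. The empty matrix counts as positive semidefinite.

\section{$\ell_0^*-\ell_1^*$ equivalence}
\label{sec:equiv}

Set
\begin{equation}\label{eq:R}
Z\triangleq\begin{bmatrix}\bU\\ \bV\end{bmatrix},\qquad R\triangleq I_{2n}-ZZ^T,\qquad H\triangleq\{l+1,\dots,n\}\cup\{n+l+1,\dots,2n\}.
\end{equation}
Since $Z^TZ=2I_k$, the symmetric matrix $R$ satisfies
\begin{equation}\label{eq:refl}
R^2=I_{2n}\qquad\text{and}\qquad\tr R=2(n-k).
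\end{equation}
With $P\triangleq I-\bU\bU^T$ and $Q\triangleq I-\bV\bV^T$, its quadratic form at $(x,y)\in\mR^n\times\mR^n$ is
\begin{equation}\label{eq:r}
r(x,y)=\|x\|^2+\|y\|^2-\|\bU^Tx+\bV^Ty\|^2=\|Px\|^2+\|Qy\|^2-2x^T\bU\bV^Ty.
\end{equation}
The matrix $R_H$ represents the restriction of $r$ to $\cH\times\cH$.

\begin{theorem}[\textbf{$\ell_0^*-\ell_1^*$-equivalence condition via a reflection}]\label{thm:crit}
Let $X_{sol}$ be any matrix as in (\ref{eq:svd}). If $R_H\succ0$, then the $\ell_0^*-\ell_1^*$-equivalence holds. If $R_H\not\succeq0$, then $\ell_1^*$ fails.
\end{theorem}

\begin{proof}
\underline{\textbf{1) Equivalence.}} Let $R_H\succ0$. Taking $y=0$ or $x=0$ in (\ref{eq:r}) shows that $P$ and $Q$ are injective on $\cH$. Hence $W\mapsto PWQ$ is injective on $\cH\otimes\cH$.

Take $0\ne W\in\cH\otimes\cH$. The columns of $PWQ$ lie in $P\cH$ and its rows lie in $Q\cH$. Its compact SVD is therefore a nonempty sum $\sum_js_j(Px_j)(Qy_j)^T$ with $s_j>0$, $x_j,y_j\in\cH$, and orthonormal families $(Px_j)$ and $(Qy_j)$. By injectivity, $W=\sum_js_jx_jy_j^T$. The matrix $\bU\bV^T+\sum_j(Px_j)(Qy_j)^T$ has operator norm one. Pairing it with $X_{sol}+W$ gives
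\[
\ell_1^*(X_{sol}+W)\ge\tr\Sigma+\sum_js_j\big(1+x_j^T\bU\bV^Ty_j\big)=\ell_1^*(X_{sol})+\frac12\sum_js_j\,r(x_j,-y_j)>\ell_1^*(X_{sol}).
\]
So $X_{sol}$ is the unique solution of (\ref{eq:l1}).

Since $Q$ is injective on $\cH$, the first $l$ rows of $\bV$ have rank $k$. The first $l$ columns of $X_{sol}$, which are observed, thus span the range of $\bU$. A feasible $X_{sol}+W$ of rank at most $k$ must then have all its columns in that range. This gives $PW=0$, and so $W=0$. Hence $X_{sol}$ is also the unique solution of (\ref{eq:l0}).

\underline{\textbf{2) Failure.}} Suppose that $r(x,y)<0$ for some $x,y\in\cH$. For small $\epsilon>0$ put
\[
W=-xy^T,\qquad A=\bU\Sigma^{1/2}+\epsilon W\bV\Sigma^{-1/2},\qquad B=\bV\Sigma^{1/2}+\epsilon QW^T\bU\Sigma^{-1/2}.
\]
Then $X_{sol}+\epsilon W=AB^T+\epsilon PWQ+O(\epsilon^2)$. From $\ell_1^*(AB^T)\le\frac12(\|A\|_F^2+\|B\|_F^2)$ we get
\[
\ell_1^*(X_{sol}+\epsilon W)\le\tr\Sigma+\epsilon\big(\|Px\|\|Qy\|-x^T\bU\bV^Ty\big)+O(\epsilon^2)\le\ell_1^*(X_{sol})+\frac\epsilon2\,r(x,y)+O(\epsilon^2).
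\]
For small $\epsilon$ this is less than $\ell_1^*(X_{sol})$.
\end{proof}

\section{Analysis of the $\ell_0^*-\ell_1^*$-equivalence -- typical asymmetric scenario}
\label{sec:analysis}

The statistical model is that of \cite[Section 4]{CSasym}. The matrices $\bU$ and $\bV$ are independent and Haar distributed, and
\begin{equation}\label{eq:regime}
k/n\to\beta\in[0,1],\qquad l/n\to\eta\in[0,1]\qquad\text{as }n\to\infty.
\end{equation}
The singular values do not enter $R$, so they are arbitrary. The model also covers $X_{sol}=\bU C\bV^T$ for any invertible $C$ independent of $(\bU,\bV)$, because absorbing the singular vectors of $C$ does not change the law of $(\bU,\bV)$. We set
\[
\beta_{ac}\triangleq1-2\sqrt{\eta-\eta^2}.
\]
An event has \emph{overwhelming probability} if, for some $c>0$ and all large $n$, its probability is at least $1-e^{-cn}$.

\subsection{Probabilistic preliminaries}
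\label{sec:prel}

Let $g$ be a standard Gaussian vector in $\mR^n$. For a nonempty compact subset $K$ of the unit sphere $\mS^{n-1}$, let $\omega(K)\triangleq\mE\max_{x\in K}g^Tx$. We use the following facts.

\begin{itemize}
\item \textbf{Escape through a mesh} (\cite[Corollary 3.4]{Gordon}; see \cite[Section 3]{BMR} for these constants). If $E$ is a uniformly random subspace of $\mR^n$ of codimension $l$ and $\omega(K)<\sqrt{l-1}$, then
\begin{equation}\label{eq:gordon}
\mP(E\cap K\ne\emptyset)\le\exp\big(-\tfrac12(\sqrt{l-1}-\omega(K))^2\big).
\end{equation}
\item \textbf{Gaussian concentration} (\cite[Theorem 5.6]{BLM}). For $s\ge0$,
\begin{equation}\label{eq:conc}
\mP\big(\max_{x\in K}g^Tx\le\omega(K)-s\big)\le e^{-s^2/2}.
\end{equation}
\item \textbf{Margulis--Russo formula} (\cite{Margulis,Russo}). Let $\mathcal G$ be a family of subsets of $\{1,\dots,N\}$ that is closed under taking subsets. Let $S$ contain each index independently with probability $\nu$, and put $q(\nu)=\mP(S\in\mathcal G)$. Then
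\begin{equation}\label{eq:russo}
q'(\nu)=-\sum_{i=1}^N\pi_i,\qquad\text{where }\pi_i\triangleq\mP\big(S\setminus\{i\}\in\mathcal G,\ S\cup\{i\}\notin\mathcal G\big).
\end{equation}
(This is the chain rule, applied after giving each index its own probability.)
\end{itemize}

\subsection{Below the PT curve -- a triangle inequality}
\label{sec:below}

The first two facts allow us to replace a random subspace by a random spherical cap.

\begin{lemma}\label{lem:cap}
Fix $0<\rho<\sqrt\eta$ and put $C_g\triangleq\{x\in\mS^{n-1}:g^Tx\ge\rho\sqrt n\}$. Let $E$ be a uniformly random subspace of codimension $l$. There is $c>0$ such that, for all large $n$ and every compact $K\subseteq\mS^{n-1}$,
\[
\mP(E\cap K\ne\emptyset)\le\mP(C_g\cap K\ne\emptyset)+e^{-cn}.
\]
\end{lemma}

\begin{proof}
Fix $\rho_1\in(\rho,\sqrt\eta)$ and assume $K\neq\emptyset$. If $\omega(K)\le\rho_1\sqrt n$, the left side is at most $e^{-cn}$ by (\ref{eq:gordon}). Otherwise $\mP(C_g\cap K\ne\emptyset)\ge1-e^{-cn}$ by (\ref{eq:conc}).
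\end{proof}

\begin{lemma}\label{lem:below}
If $\eta\ge\frac12$ and $\beta<\beta_{ac}$, then $R_H\succ0$ with overwhelming probability.
\end{lemma}

\begin{proof}
Write $\eta=\cos^2\theta$ and $\beta/2=\sin^2\phi$ with $\theta,\phi\in[0,\pi/4]$. The hypothesis says that $\sin2\theta<\cos2\phi$, that is, $\theta+\phi<\pi/4$. We can therefore fix $\rho$ with
\[
\cos(\pi/4-\phi)<\rho<\cos\theta=\sqrt\eta.
\]

\underline{\textbf{1) From subspaces to caps.}} Realize $\bU^T$ and $\bV^T$ as the first $k$ rows of independent Haar orthogonal matrices $O_1$ and $O_2$. Then $E=O_1\cH$ and $F=O_2\cH$ are independent uniformly random subspaces of codimension $l$. Let $\Pi$ be the orthogonal projector of $\mR^n\times\mR^n$ onto $D\triangleq\spn\{(e_i,e_i):i\le k\}$. If a prime denotes the first $k$ coordinates of a vector, then $\|\Pi(x,y)\|^2=\frac12\|x'+y'\|^2$. By (\ref{eq:r}),
\[
r(x,y)=\|w\|^2-2\|\Pi w\|^2\qquad\text{for }w=(O_1x,O_2y).
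\]
So if $R_H\not\succ0$, some unit vector of $E\times F$ makes an angle of at most $\pi/4$ with $D$. In that case $E\times F$ meets the deterministic compact set
\[
K\triangleq\big\{(x,y)\in\mS^{n-1}\times\mS^{n-1}:\ \angle\big((ax,by),D\big)\le\pi/4\text{ for some $a,b$ with }a^2+b^2=1\big\}.
\]
Let $g,h$ be standard Gaussian vectors, with $E,F,g,h$ independent. Given $F$, apply Lemma \ref{lem:cap} to the compact set $\{x:(x,y)\in K\text{ for some }y\in F\}$. Then, given $g$, apply it to $\{y:(x,y)\in K\text{ for some }x\in C_g\}$. This yields
\[
\mP(R_H\not\succ0)\le\mP\big((C_g\times F)\cap K\ne\emptyset\big)+e^{-cn}\le\mP\big((C_g\times C_h)\cap K\ne\emptyset\big)+2e^{-cn}.
\]

\underline{\textbf{2) The caps miss $K$.}} Fix a small $\delta>0$. By Chernoff bounds, with overwhelming probability the five numbers
\[
\|g\|^2/n,\qquad\|h\|^2/n,\qquad\|g'\|^2/n,\qquad\|h'\|^2/n,\qquad(g')^Th'/n
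\]
are within $\delta$ of $1,1,\beta,\beta,0$, respectively. Assume that they are. Take $(x,y)\in K$ with its coefficients $a,b$, and put $w=(ax,by)$ and $z=(ag,bh)/\sqrt n$. Then $\|z\|^2$ is within $\delta$ of $1$, and $\|\Pi z\|^2$ is within $\delta$ of $\beta/2=\sin^2\phi$. The triangle inequality for angles gives
\[
\angle(w,z)\ge\angle(z,D)-\angle(w,D)\ge\Big(\frac\pi2-\phi\Big)-\frac\pi4-o_\delta(1),
\]
where $o_\delta(1)$ depends only on $\beta$ and $\delta$ and tends to zero with $\delta$. For small enough $\delta$ it follows that $w^Tz<\rho$. But $(x,y)\in C_g\times C_h$ would give $w^Tz=(a^2g^Tx+b^2h^Ty)/\sqrt n\ge\rho$. Hence $C_g\times C_h$ misses $K$.
\end{proof}

\subsection{Above the PT curve -- a trace identity}
\label{sec:above}

In the next lemma the reflection is deterministic and only the index set is random.

\begin{lemma}\label{lem:refl}
Let $0<\mu<1$ and $\tau<2\sqrt{\mu(1-\mu)}$. There is $c=c(\mu,\tau)>0$ with the following property. Let $R$ be any symmetric $N\times N$ matrix with $R^2=I$ and $\tr R\le\tau N$, and let $S$ contain each index independently with probability $\mu$. Then
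\[
\mP(R_S\succeq0)\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
Choose $t\in(0,\mu)$ so small that
\begin{equation}\label{eq:gamma}
\gamma(\nu)\triangleq2\sqrt{\nu(1-\nu)(1-t^2)}\ge\tau+2t\qquad\text{for all }\nu\in[\mu-t,\mu].
\end{equation}
Call a set $J$ \emph{good} if $R_J\succeq0$. Subsets of good sets are good. Put $T=R+tI$, so that $T_J\succeq tI$ for good $J$. For an index $i$ such that $J=S\setminus\{i\}$ is good, define the Schur complement
\[
p_i\triangleq T_{ii}-T_{i,J}\,T_J^{-1}\,T_{J,i}.
\]
It does not depend on whether $i\in S$. The rows of $R$ are unit vectors, so $p_i\ge-1-1/t\ge-2/t$. If $J\cup\{i\}$ is good, then $p_i>0$.

\underline{\textbf{1) The identity.}} Let $S$ be good, and put $A=T_S$ and $B=T_{S,S^c}$. The $(S,S)$ block of the equation $T^2=2tT+(1-t^2)I$ is $A^2+BB^T=2tA+(1-t^2)I$. Hence
\[
\sum_{i\notin S}p_i=\tr T-\tr A-\tr(A^{-1}BB^T)=\tr T-2t|S|-(1-t^2)\tr A^{-1}.
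\]
For $i\in S$ we have $(A^{-1})_{ii}=1/p_i$. Therefore
\begin{equation}\label{eq:identity}
\boxed{\ \sum_{i\notin S}p_i+\sum_{i\in S}\frac{1-t^2}{p_i}=\tr T-2t|S|\le(\tau+t)N.\ }
\end{equation}

\underline{\textbf{2) Averaging.}} Now sample $S$ with a density $\nu\in[\mu-t,\mu]$, and let $q(\nu)=\mP(S\text{ is good})$. Let $Y_i$ be the term with index $i$ on the left of (\ref{eq:identity}) if $S$ is good, and let $Y_i=0$ otherwise. Condition on $J=S\setminus\{i\}$. There are three cases.
\begin{itemize}
\item If $J\cup\{i\}$ is good, then $\mE[Y_i\mid J]=(1-\nu)p_i+\nu(1-t^2)/p_i\ge\gamma(\nu)$, by the arithmetic--geometric mean inequality.
\item If $J$ is good and $J\cup\{i\}$ is not, then $\mE[Y_i\mid J]=(1-\nu)p_i\ge-2/t\ge\gamma(\nu)-3/t$. This case has probability $\pi_i$, in the notation of (\ref{eq:russo}).
\item If $J$ is not good, then $Y_i=0$.
\end{itemize}
The set $J$ is good with probability at least $q(\nu)$, so $\mE Y_i\ge\gamma(\nu)q(\nu)-3\pi_i/t$. Summing over $i$ and using (\ref{eq:russo}), (\ref{eq:gamma}) and (\ref{eq:identity}), we obtain
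\[
(\tau+t)Nq(\nu)\ge\sum_{i=1}^N\mE Y_i\ge(\tau+2t)Nq(\nu)+\frac3t\,q'(\nu).
\]
Thus $q'\le-t^2Nq/3$ on $[\mu-t,\mu]$. Since $q(\mu-t)\le1$, we conclude that $q(\mu)\le e^{-t^3N/3}$.
\end{proof}

\begin{lemma}\label{lem:above}
Let $R$ be as in (\ref{eq:R}). If $\beta>\beta_{ac}$ or $\eta<\frac12$, then $R_H\not\succeq0$ with overwhelming probability.
\end{lemma}

\begin{proof}
Let $\beta>\beta_{ac}$, which forces $0<\eta<1$. Choose $\mu\in(0,1-\eta)$ and $\tau$ with $1-\beta<\tau<2\sqrt{\mu(1-\mu)}$. Sample $S\subseteq\{1,\dots,2n\}$ with density $\mu$, independently of $R$. For large $n$, with probability at least $\frac12$, the set $S$ has at most $n-l$ elements in each half of $\{1,\dots,2n\}$. Any such set can be moved into $H$ by permuting the two halves separately, and these permutations preserve the law of $R$. By (\ref{eq:refl}), Lemma \ref{lem:refl} applies to every realization of $R$ for large $n$, with $N=2n$. Hence
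\[
\tfrac12\,\mP(R_H\succeq0)\le\mP(R_S\succeq0)\le e^{-2cn}.
\]

Now let $\eta<\frac12$, and let $v$ be the first column of $Z$ restricted to $H$. Then $R_H\preceq I-vv^T$. The first columns of $\bU$ and $\bV$ are normalized Gaussian vectors, so $\|v\|^2$ concentrates exponentially at $2(1-\eta)>1$.
\end{proof}

\subsection{The phase transition -- asymmetric scenario}
\label{sec:pt}

\begin{theorem}[\textbf{$\ell_1^*$ -- phase transition -- C-inf (typical asymmetric scenario)}]\label{thm:main}
Let $X_{sol}$ be as in (\ref{eq:svd}), with independent Haar distributed $\bU,\bV$ and arbitrary positive singular values. Assume (\ref{eq:regime}), and let
\[
\boxed{\ \beta_{ac}=1-2\sqrt{\eta-\eta^2}.\ }
\]
\begin{enumerate}
\item[(i)] If $\eta\ge\frac12$ and $\beta<\beta_{ac}$, then with overwhelming probability the $\ell_0^*-\ell_1^*$-equivalence holds and $\mathbf{RMSE}=0$.
\item[(ii)] If $\beta>\beta_{ac}$ or $\eta<\frac12$, then with overwhelming probability $\ell_1^*$ fails and $\mathbf{RMSE}>0$.
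\item[(iii)] If $\eta\ge\frac12$ and $\beta=\beta_{ac}$, then the limits (\ref{eq:regime}) do not determine the outcome. The probability of equivalence tends to one for some sequences $(k,l)$ with these limits, and the probability of failure tends to one for others.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm:crit} and Lemmas \ref{lem:below} and \ref{lem:above}.

For (iii), take points $(\beta_j,\eta_j)\in(0,1)^2$ that converge to $(\beta,\eta)$ and all satisfy the hypothesis of (i). Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, $k=\lceil\beta_jn\rceil$ and $l=\lfloor\eta_jn\rfloor$, the equivalence has probability at least $1-1/j$. Using these $k$ and $l$ for $n_j\le n<n_{j+1}$ gives the first sequence. Points that satisfy the hypothesis of (ii) give the second in the same way.
\end{proof}

This is Theorem 3 of \cite{CSasym}, with two necessary adjustments to its wording. That theorem does not state the restriction $\eta\ge\frac12$, although the simulations there all satisfy it. Part (ii) shows that the restriction is needed. It also counts the curve $\beta=\beta_{ac}$ as part of the success region, and part (iii) shows that this cannot hold under (\ref{eq:regime}) alone.

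The same lemmas give the worst case PT of \cite{CSwc}, and with it the doubling phenomenon of \cite{CSasym}.

\begin{corollary}[\textbf{Doubling of the low rankness}]\label{cor:double}
Let $\frac12\le\eta<1$, and let $\bU$ and $\bV$ be Haar distributed but not necessarily independent. If $\beta<\beta_{ac}/2$, then the $\ell_0^*-\ell_1^*$-equivalence holds with overwhelming probability. If $\bV=\bU$ and $\beta>\beta_{ac}/2$, then $\ell_1^*$ fails with overwhelming probability.
\end{corollary}

\begin{proof}
By (\ref{eq:r}),
\[
r(x,y)\ge x^T(I-2\bU\bU^T)x+y^T(I-2\bV\bV^T)y,
\]
with equality when $\bV=\bU$ and $y=x$. By Theorem \ref{thm:crit} and a union bound, it is enough to determine the sign of the reflection $I_n-2\bU\bU^T$ on $\cH$.

Its normalized trace tends to $1-2\beta$. If $2\beta>\beta_{ac}$, the first paragraph of the proof of Lemma \ref{lem:above}, with $N=n$ and a single permutation, gives a negative direction in $\cH$.

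If $2\beta<\beta_{ac}$, write $\beta=\sin^2\phi$, so that again $\theta+\phi<\pi/4$. In the proof of Lemma \ref{lem:below}, take $D=\spn(e_1,\dots,e_k)\subseteq\mR^n$, $K=\{x\in\mS^{n-1}:\angle(x,D)\le\pi/4\}$ and $z=g/\sqrt n$. One application of Lemma \ref{lem:cap} and the same triangle inequality show that $E$ misses $K$ with overwhelming probability. The reflection is then positive definite on $\cH$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have reproved the asymmetric C-inf phase transition of \cite{CSasym} by reducing exact recovery to the positivity of a principal submatrix of a reflection. The PT curve appears as $\theta+\phi=\pi/4$ on the side of success, and as the bound in an arithmetic--geometric mean inequality on the side of failure. The doubling comes from a count of dimensions. In both scenarios the reflection has $k$ negative eigenvalues, but it acts on $\mR^n$ in the symmetric case and on $\mR^{2n}$ in the asymmetric one.

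For $\beta>\beta_{ac}$, the proof of Lemma \ref{lem:above} uses only the invariance of the law of $(\bU,\bV)$ under separate row permutations. It therefore applies to any fixed matrix of rank $k$ whose rows and columns are put in independent, uniformly random orders. So when the hidden rows and columns are chosen at random, no choice of singular vectors has a higher threshold than independent Haar vectors.

\begin{thebibliography}{99}

\bibitem{ABGVH} D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

\bibitem{ABDIK} S. Athey, M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi. Matrix completion methods for causal panel data models. \emph{J. Amer. Statist. Assoc.}, 116:1716--1730, 2021.

\bibitem{BCJ} A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. arXiv:2005.06441, 2020.

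\bibitem{BMR} A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CR} E. J. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9:717--772, 2009.

\bibitem{CSasym} A. Capponi and M. Stojnic. Causal Inference (C-inf) --- asymmetric scenario of typical phase transitions. arXiv:2301.00801, 2023.

\bibitem{CSwc} A. Capponi and M. Stojnic. Causal Inference (C-inf) --- closed form worst case typical phase transitions. arXiv:2301.00793, 2023.

\bibitem{CSerr} A. Capponi and M. Stojnic. Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578, 2024.

\bibitem{CM} B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47:147--163, 2014.

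\bibitem{Farrell} B. Farrell. Limiting empirical singular value distribution of restrictions of unitary matrices. arXiv:1003.1021, 2010.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{HZG} M. Haikin, R. Zamir, and M. Gavish. Frame moments and Welch bound with erasures. arXiv:1801.04548, 2018.

\bibitem{Margulis} G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii}, 10(2):101--108, 1974.

\bibitem{NV} R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662, 2026.

\bibitem{OH} S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326, 2010.

\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.}, 52:471--501, 2010.

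\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{Russo} L. Russo. On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 56:229--237, 1981.

\bibitem{Stojnic} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

\bibitem{TCSV} A. M. Tulino, G. Caire, S. Shamai, and S. Verd\'u. Capacity of channels with frequency-selective and time-selective fading. \emph{IEEE Trans. Inform. Theory}, 56:1187--1215, 2010.

\bibitem{Watson} G. A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.}, 170:33--45, 1992.

\bibitem{YX} J. Yi and W. Xu. Necessary and sufficient null space condition for nuclear norm minimization in low-rank matrix recovery. \emph{IEEE Trans. Inform. Theory}, 66:6597--6604, 2020.

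\end{thebibliography}

\end{document}
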